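# The Critical Variation Exponent of the Viscosity Method for Nonexpansive Mappings, with an Application to Split Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Viscosity steps give strong convergence, but no uniform rate. We bound the total oscillation of the iterates instead. In a real Hilbert space, let $F$ be nonexpansive with a fixed point, let $g$ be $\sigma$-Lipschitz, and let $D$ be bounded, self-adjoint and strongly positive with coefficient $\eta>\xi\sigma$. For $\lambda_n=c/(n+b)<1/\|D\|$, we prove that all sequences of the form $a_{n+1}=\lambda_n\xi g(a_n)+(I-\lambda_nD)Fa_n$ have finite $p$-variation if and only if
$$p\ge \frac{\pi}{\arccos(\xi\sigma/\eta)}\qquad\text{and}\qquad p>\frac1{c(\eta-\xi\sigma)}.$$
The constant in the bound depends neither on $F$ nor on the dimension. In particular, the square function inequality of Jones, Ostrovskii and Rosenblatt extends from ergodic averages to Halpern's nonlinear iteration. The first threshold cannot be lowered by any deterministic resolvent method that always converges strongly to the viscosity solution. We apply the bound to an inertial self-adaptive algorithm for split variational inclusions with single-valued strictly pseudocontractive constraints. For multivalued demicontractive constraints, we show that the viscosity iteration has no uniform bound.

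**Keywords:** split variational inclusion; viscosity approximation; Halpern iteration; $p$-variation; fluctuations; Hilbert spaces

**MSC:** 47J25; 47H09; 47A35; 65K15

## 1. Introduction

Let $m_1,m_2$ be maximal monotone operators on real Hilbert spaces $H_1,H_2$, and let $B:H_1\to H_2$ be bounded and linear. Moudafi's Split Variational Inclusion Problem (SVIP) [1], combined with fixed point constraints, asks for a point of
$$\Gamma=\{a:\ 0\in m_1(a),\ 0\in m_2(Ba)\}\cap\bigcap_{i=1}^r\operatorname{Fix}(S_i).\tag{1}$$

Many strongly convergent methods for (1) use the viscosity approximation of Moudafi [2]. In the form given by Marino and Xu [3], it reads
$$a_{n+1}=\lambda_n\xi g(a_n)+(I-\lambda_nD)Fa_n.\tag{2}$$
Here $F$ is nonexpansive, $g$ is a $\sigma$-contraction and $D$ is strongly positive with coefficient $\eta>\xi\sigma$. The limit is the unique solution of
$$a^*\in\operatorname{Fix}(F),\qquad\langle (D-\xi g)a^*,q-a^*\rangle\ge0\quad\forall q\in \operatorname{Fix}(F).\tag{3}$$
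A constant $g$ and $D=I$ give the iteration of Halpern [4] and Wittmann [5].

Kazmi and Rizvi [6] applied the viscosity method to the SVIP with
$$F=SJ_1\big(I-\tau B^*(I-J_2)B\big),$$
where $S$ is nonexpansive and $J_i$ is a resolvent of $m_i$. Ngwepe, Jolaoso, Aphane and Adenekan [7] combined (2) with an inertial term, a self-adaptive stepsize and multivalued demicontractive mappings. Their proof of strong convergence treats separately the case in which the distance to the solution keeps oscillating. It does not estimate how much oscillation occurs.

What can be guaranteed uniformly over all problems? A rate of convergence cannot. If $D=I$, $\xi=1$, $g\equiv a_1$ and $F=(1-\delta)I$, the limit is $0$, but the iterates stay near $a_1$ arbitrarily long as $\delta\to0$. One can still ask how often the method revises its answer by at least $\varepsilon$.

Let $N_\varepsilon(a)$ be the supremum of the numbers $N$ for which there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$ with $\|a_{j_l}-a_{i_l}\|\ge\varepsilon$ for all $l$. This number of *$\varepsilon$-fluctuations* is controlled by the *$p$-variation*:
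$$V_p(a)=\sup_{n_0<\dots<n_N}\Big(\sum_{k=1}^N\|a_{n_k}-a_{n_{k-1}}\|^p\Big)^{1/p},\qquad N_\varepsilon(a)\le\Big(\frac{V_p(a)}{\varepsilon}\Big)^p.\tag{4}$$

For a linear $F$, Halpern's iterates with $\lambda_n=1/(n+1)$ are the ergodic averages of $a_1$. Jones, Ostrovskii and Rosenblatt [8] proved by spectral theory that $V_2(a)\le25\|a_1\|$. Avigad and Rute [9] obtained related estimates for linear operators on uniformly convex spaces.

For the explicit iteration with a nonlinear $F$, the uniform information on strong convergence known to us consists of rates of metastability. These are due to Kohlenbach [10] for Halpern's iteration, Kohlenbach and Pinto [11] for viscosity methods, and Firmino [12] for a scheme with a strongly positive operator. A fluctuation bound gives a rate of metastability and is in general strictly more informative; see Kohlenbach and Safarik [13].

We prove the following results.

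1. For nonexpansive $F$, self-adjoint $D$ and $\lambda_n=c/(n+b)<1/\|D\|$, we find all $p$ for which (2) always has finite $p$-variation. The bound is uniform in $F$ (Theorem 1 and Corollary 3). When $c$ is large enough, the least such $p$ exists and equals $\pi/\arccos(\xi\sigma/\eta)$. For $D=I$, $\xi=c=1$ and $\sigma=1/2$, it is exactly $3$.
2. The inequality of [8] holds, with another absolute constant, for every nonexpansive mapping with a fixed point (Corollary 1).
3. The exponent $\pi/\arccos(\xi\sigma/\eta)$ is optimal among all deterministic resolvent methods that always converge strongly to the solution of (3) (Theorem 2).
4. It is attained for (1) by an inertial algorithm that does not use $\|B\|$, provided the $S_i$ are single-valued strict pseudocontractions (Corollary 2).

There are two obstacles. First, $D-\xi g$ need not be a gradient, so no energy telescopes along the regularization path. We use a one-sided fractional derivative in its place. Second, fast oscillations of a nonlinear orbit cannot be resolved into frequencies. We estimate them by comparing the orbit with its own time shifts.

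## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $1\le p<\infty$. An operator $A:H\to H$ is

- *$\nu$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\nu\|x-y\|^2$ for all $x,y$;
- *$\beta$-cocoercive* if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y$.

A strongly monotone Lipschitz operator is bijective. If $A$ is $\beta$-cocoercive, then $I-\tau A$ is nonexpansive for $0\le\tau\le2\beta$. If $J$ is the resolvent of a maximal monotone operator, then $I-J$ is $1$-cocoercive. For $0\le k<1$, a mapping $S$ is a *$k$-strict pseudocontraction* if $I-S$ is $(1-k)/2$-cocoercive.

The $p$-variation is a seminorm, it satisfies $V_p(x)\le2\|x\|_{\ell^p}$, and sequences of finite $p$-variation are Cauchy. We write $I_j=\{2^j,\dots,2^{j+1}\}$ and denote the variation over $I_j$ by $V_p(x;I_j)$. The next lemma contains the usual splitting into long and short variations (see [14]) and Hardy's inequality.

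**Lemma 1.** *(i) Every sequence $(x_n)_{n\ge1}$ satisfies*
$$V_p(x)^p\le3^{p-1}\Big(V_p\big((x_{2^j})_{j\ge0}\big)^p+\sum_{j\ge0}V_p(x;I_j)^p\Big).$$
*(ii) If $p>1$ and $\nu p>1$, the map $\zeta\mapsto\big(n^{-\nu}\sum_{k\le n}k^{\nu-1}\zeta_k\big)_n$ is bounded on $\ell^p$.*

**Proof.** (i) Cut each interval of a partition at the first and last powers of two that it contains. This gives at most three pieces, each of which lies in one $I_j$ or joins two powers of two.

(ii) Fix $\theta\in(1/p,\nu)$. By Hölder's inequality, the $p$-th power of the modulus of the $n$-th term is at most $Cn^{-\theta p}\sum_{k\le n}k^{\theta p-1}|\zeta_k|^p$. Sum over $n$. $\square$

Let $0<\alpha<1/2$ and $\kappa=\cos\pi\alpha$. We recall the classical integral
$$\int_0^\infty(1-e^{i\omega h})\,h^{-1-2\alpha}\,dh=c_\alpha|\omega|^{2\alpha}e^{-i\pi\alpha\operatorname{sgn}\omega},\qquad c_\alpha>0.\tag{5}$$
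For $L^2$ functions from $\mathbb R$ to a Euclidean space, with unitary Fourier transform $\hat u$, put
$$[u,v]=c_\alpha\operatorname{Re}\int|\omega|^{2\alpha}\langle\hat u,\hat v\rangle\,d\omega,\qquad [u]^2=[u,u].$$
Let $\mathcal H$ be the Hilbert transform. Its multiplier is $-i\operatorname{sgn}\omega$, and $\pi\mathcal H\mathbf 1_{[a,b)}(t)=\log|t-a|-\log|t-b|$. Finally, set
$$U=\kappa I+\sqrt{1-\kappa^2}\,\mathcal H,\qquad d\varpi=(t-s)^{-1-2\alpha}\,ds\,dt\ \text{ on }\{s<t\}.$$

**Lemma 2.** *(i) For $u\in L^2$, we have $\int\|u(t)-u(s)\|^2d\varpi=2\kappa[u]^2$.*

*(ii) For compactly supported step functions $u,v$, we have $[Uv]=[v]<\infty$, $[v,Uv]=\kappa[v]^2$, and*
$$\int\langle u(s),v(s)-v(t)\rangle\,d\varpi=[u,Uv],\qquad\int(v(s)-v(t))\,d\varpi=0.$$

**Proof.** Put $t=s+h$, apply Plancherel's theorem in $s$, and use (5). For (i), note that $|1-e^{i\omega h}|^2=2\operatorname{Re}(1-e^{i\omega h})$. For (ii), note that $U$ has multiplier $e^{-i\pi\alpha\operatorname{sgn}\omega}$. The integrals in (ii) converge absolutely, because
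$$\int\|v(s)-v(s+h)\|\,ds=O(\min\{h,1\}),\qquad \hat u(\omega),\hat v(\omega)=O\big((1+|\omega|)^{-1}\big).$$
The last identity follows by integrating in $s$ first. $\square$

## 3. Main Results

Let $F:H\to H$ be nonexpansive with $\operatorname{Fix}(F)\neq\emptyset$. Let $D$ be bounded, linear and self-adjoint, with $\langle Da,a\rangle\ge\eta\|a\|^2$. Let $g:H\to H$ be $\sigma$-Lipschitz, and let $\xi>0$ satisfy $\xi\sigma<\eta$. Define
$$\kappa=\frac{\xi\sigma}{\eta},\qquad\mu=\eta-\xi\sigma,\qquad p_\kappa=\frac{\pi}{\arccos\kappa}\ge2.$$
We study (2) with errors $e_n\in H$:
$$a_{n+1}=\Phi_n(a_n)+e_n,\qquad \Phi_n(a)=\lambda_n\xi g(a)+(I-\lambda_nD)Fa,\qquad n\ge1.\tag{6}$$
The conditions on the parameters are:

- **(C1)** $\lambda_n=c/(n+b)$, where $c>0$, $b\ge0$ and $\lambda_1\|D\|<1$;
- **(C2)** $p\ge p_\kappa$ and $c\mu p>1$;
- **(C3)** $E:=\big(\sum_n(n\|e_n\|)^p\big)^{1/p}<\infty$.

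Since $\|I-\lambda_nD\|\le1-\lambda_n\eta$, the map $\Phi_n$ is $(1-\mu\lambda_n)$-Lipschitz. Fix any $q\in\operatorname{Fix}(F)$ and put
$$R=\|a_1-q\|+\|(D-\xi g)q\|.$$
Unless stated otherwise, $C$ denotes a constant depending only on $p,c,b,\eta,\xi\sigma$ and $\|D\|$.

For problem (1) with single-valued $S_i$, we use the following instance of (6). Let
$$A=(I-J_1)+B^*(I-J_2)B+\sum_{i=1}^r(I-S_i).$$

> **Algorithm 1.** Inertial self-adaptive viscosity method.
>
> **Step 0.** Choose $a_0,a_1\in H_1$ and $\epsilon>0$. Set $\tau=1/2$ and $n=1$.
>
> **Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|a_n-a_{n-1}\|\le\epsilon/n^2$. Put $v_n=a_n+\theta_n(a_n-a_{n-1})$ and $r_n(x)=x+Ax-v_n$. Set $z=v_n$.
>
> **Step 2.** While $\|r_n(z)\|>\epsilon/n^2$, compute $z'=z-\tau r_n(z)$. If $\|r_n(z')\|\le(1-\tau)\|r_n(z)\|$, replace $z$ by $z'$. Otherwise halve $\tau$.
>
> **Step 3.** Put $a_{n+1}=\lambda_n\xi g(a_n)+(I-\lambda_nD)z$. Keep $\tau$, increase $n$ by one and return to Step 1.

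**Remark 1.** Scheme (6) also contains the method of [6]. It contains that of [7] when the stepsize is a constant in $(0,2/\|B\|^2)$, the weights are constant, and the $S_i$ are single-valued and nonexpansive. The inertial safeguard $\theta_n\|a_n-a_{n-1}\|\le\epsilon_n$ then gives $\|e_n\|\le\epsilon_n$. Thus (C3) holds if $(\epsilon_n/\lambda_n)\in\ell^p$, a quantitative form of the condition $\epsilon_n/\lambda_n\to0$ in [7].

### 3.1. Convergence Analysis

We begin with a statement about finitely many points. The case $\kappa=0$ is Halpern's argument [4]. For $\kappa>0$, we borrow from the theory of non-symmetric Dirichlet forms [15] the idea of combining a sector condition with a contraction property. The closest earlier estimate known to us is Feischl's quasi-orthogonality for linear Galerkin methods [16]; see Example 3.

**Lemma 3.** *Let $0\le\kappa<1$ and $p=p_\kappa$. Let $y_0,\dots,y_N$ and $f_0,\dots,f_N$ be points of a real Hilbert space, and put $K_{ij}=\langle y_i-f_i,y_j-y_i\rangle$. Suppose that*
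$$\|f_i-f_j\|\le\kappa\|y_i-y_j\|\quad\text{and}\quad K_{ij}\ge0\qquad(i<j).$$
*Then, with $\Theta=\max_j(-K_{Nj})$ and a constant $C_\kappa$ depending only on $\kappa$,*
$$\Big(\sum_{i=1}^NK_{i-1,i}^{p/2}\Big)^{2/p}\le C_\kappa\Theta,\qquad V_p(y)^2\le C_\kappa\Theta.$$

**Proof.** If $\kappa=0$, all $f_i$ equal one point $f$, and
$$\|y_j-y_i\|^2+2K_{ij}=\|y_j-f\|^2-\|y_i-f\|^2.$$
Both claims follow by telescoping, since $\|y_N-f\|^2-\|y_0-f\|^2\le2\Theta$.

Now let $\kappa>0$ and $\alpha=1/p$, so that $\kappa=\cos\pi\alpha$. We work in the span of the given points.

*Step 1: an inequality for arbitrary weights.* Divide $[0,1]$ into consecutive intervals of positive lengths $w_1,\dots,w_N$, with midpoints $t_1,\dots,t_N$. Put $t_0=-1$. Define $\iota(t)=i$ for $t_i\le t<t_{i+1}$ and $0\le i<N$, and $\iota(t)=N$ for all other $t$. The functions
$$Y(t)=y_{\iota(t)}-y_N,\qquad X(t)=f_{\iota(t)}-f_N$$
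are compactly supported step functions. Lemma 2(ii) gives
$$[Y-X,UY]+\int K_{\iota(s)\iota(t)}\,d\varpi=0.$$
The integrand can be negative only on $\{s<-1\le t<1\}$. This set has finite $\varpi$-measure, and the integrand is at least $-\Theta$ there. On $(t_i-w_i/2,t_i)\times(t_i,t_i+w_i/2)$, which has measure at least $w_i^{1-2\alpha}/4$, the integrand equals $K_{i-1,i}$.

Put $Z=\kappa UY-X$. Lemma 2(i) gives $[X]\le\kappa[Y]$, so
$$[Z]^2\le2\kappa^2[Y]^2-2\kappa[X,UY]=2\kappa[Y-X,UY].$$
Combining these facts,
$$\frac1{2\kappa}[Z]^2+\frac14\sum_{i=1}^NK_{i-1,i}\,w_i^{1-2\alpha}\le C_\kappa\Theta.\tag{7}$$
After the first term is dropped, (7) extends by continuity to nonnegative weights. Taking $w_i$ proportional to $K_{i-1,i}^{p/2}$ proves the first claim.

*Step 2: weights for the second claim.* Assume $V_p(y)>0$. Pass to a subsequence attaining $V_p(y)$. We may suppose that it ends with $y_N$ and that consecutive points are distinct. The hypotheses persist, and $\Theta$ does not increase. Relabel and rescale so that $V_p(y)=1$. We must show that $1\le C_\kappa\Theta$.

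Take $d_i=y_i-y_{i-1}$ and $w_i=\|d_i\|^p$. Deleting points cannot increase the maximal sum, so
$$\|y_j-y_i\|^p\le w_{i+1}+\dots+w_j\qquad(i<j).\tag{8}$$

*Step 3: a lower bound for $[Z]$.* With $d_0=y_0-y_N$, we have $\pi\mathcal HY(t)=\sum_{j=0}^Nd_j\log|t-t_j|$. Fix $i\ge1$ and define
$$\chi(s)=\begin{cases}y_{\iota(s)}-y_{i-1},&s<t_i,\\ y_{\iota(s)}-y_i,&s\ge t_i.\end{cases}$$
This function has the jumps $d_j$ for $j\ne i$, and it vanishes for $|s-t_i|<w_i/2$. By (8),
$$\|\chi(s)\|\le(2|s-t_i|)^\alpha\qquad(s\in\mathbb R),$$
where for $s<-1$ we use $\|\chi(s)\|\le1$. For $|t-t_i|\le w_i/4$, integration by parts gives
$$\Big\|\sum_{j\ne i}\frac{d_j}{t-t_j}\Big\|=\Big\|\int\frac{\chi(s)}{(t-s)^2}\,ds\Big\|\le8\int_{w_i/2}^\infty(2x)^\alpha x^{-2}\,dx\le32\,w_i^{\alpha-1}.$$

Since $\|d_i\|=w_i^\alpha$, the component of $\pi(\mathcal HY)'$ in the direction of $d_i$ is at least $32w_i^{\alpha-1}$ on $L_i=(t_i,t_i+w_i/64)$. The functions $X$ and $Y$ are constant on $L_i$. Therefore
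$$\|Z(t)-Z(s)\|\ge\kappa\sqrt{1-\kappa^2}\;w_i^{\alpha-1}|t-s|\qquad(s,t\in L_i).$$
The intervals $L_i$ are disjoint, so Lemma 2(i) yields
$$[Z]^2\ge C_\kappa^{-1}\sum_iw_i^{2\alpha-2}w_i^{3-2\alpha}=C_\kappa^{-1}.$$
Together with (7), this proves the second claim. $\square$

Put $G=c(D-\xi g)$ and $\nu=c\mu$. Then $G$ is $\nu$-strongly monotone and $C$-Lipschitz. Define a regularization path of Browder type [17] and an implicit sequence by
$$y_t+\frac1tGy_t=Fy_t\quad(t>0),\qquad x_1=a_1,\quad x_n+\frac1nGx_n=Fx_{n-1}\quad(n\ge2).$$
These exist because $I-F+G/t$ and $I+G/n$ are strongly monotone and Lipschitz.

If $x+\lambda Gx=Fu$ and $x'+\lambda'Gx'=Fu'$, then subtracting and squaring gives
$$\|x-x'\|^2+2\langle\lambda Gx-\lambda'Gx',x-x'\rangle\le\|u-u'\|^2.\tag{9}$$
Write $K(s,t)=\langle Gy_s,y_t-y_s\rangle$. Applying (9) to $y_s$ and $y_t$, we obtain
$$\nu\|y_t-y_s\|^2\le(t/s-1)K(s,t)\qquad(s<t).\tag{10}$$

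**Lemma 4.** *We have $\|y_t-q\|+\|Gy_t\|\le CR$. For $p\ge p_\kappa$ and $0<t_0<\dots<t_N$,*
$$\sum_{i=1}^N\Big(\|y_{t_i}-y_{t_{i-1}}\|^p+K(t_{i-1},t_i)^{p/2}\Big)\le CR^p.$$
*As $t\to\infty$, $y_t$ converges strongly to the solution $a^*$ of (3).*

**Proof.** Apply (9) with $x'=u'=q$ and $\lambda'=0$. This gives $\langle Gy_t,y_t-q\rangle\le0$, hence $\nu\|y_t-q\|\le\|Gq\|$ and the first assertion.

Equip $H$ with the equivalent inner product $\langle x,y\rangle_D=\langle Dx,y\rangle$. The map $f=\xi D^{-1}g$ satisfies
$$\|f(x)-f(y)\|_D^2\le\frac{\xi^2\sigma^2}{\eta}\|x-y\|^2\le\kappa^2\|x-y\|_D^2.$$
Also, $c\langle y_s-f(y_s),y_t-y_s\rangle_D=K(s,t)$, which is nonnegative for $s<t$ by (10). Thus Lemma 3 applies to the points $y_{t_i}$ and $f(y_{t_i})$, with $\Theta\le CR^2$. This proves the estimate for $p_\kappa$, and hence for larger $p$.

It follows that $y_t$ is Cauchy as $t\to\infty$. Its limit is a fixed point because $\|y_t-Fy_t\|\le CR/t$. It solves (3) because $\langle Gy_t,y_t-q\rangle\le0$ for every fixed point $q$. $\square$

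For $j\ge0$ and $s=2^j$, define
$$\rho_j=\max_{s\le n\le4s}\|x_n-y_{s/2}\|+K(s/2,4s)^{1/2}.$$

**Lemma 5.** *For $p\ge p_\kappa$, we have $\|\rho\|_{\ell^p}\le CR$. In particular, $x_n\to a^*$.*

**Proof.** With $s=2^j$, let
$$o_j=\operatorname{diam}\{y_t:s/2\le t\le4s\},\qquad \ell_j=\sum_{n=s}^{2s-1}\|y_{n+1}-y_n\|.$$
Apply Lemma 4 separately to the three residue classes of $j$ modulo $3$. The sequences $o_j$, $K(s,2s)^{1/2}$ and $K(s/2,4s)^{1/2}$ then have $\ell^p$ norms at most $CR$.

By the Cauchy–Schwarz inequality and (10),
$$\nu\ell_j^2\le\sum_{n=s}^{2s-1}K(n,n+1)=K(s,2s)+\sum_{n=s}^{2s-1}\langle Gy_n-Gy_s,y_{n+1}-y_n\rangle.$$
The last sum is at most $Co_j\ell_j$. Hence $\ell_j\le C(K(s,2s)^{1/2}+o_j)$, and $(\ell_j)$ has $\ell^p$ norm at most $CR$.

Put $d_n=\|x_n-y_n\|$. Strong monotonicity of $I+G/n$ gives
$$(1+\nu/n)d_n\le\|x_{n-1}-y_n\|\le d_{n-1}+\|y_n-y_{n-1}\|.$$
Consequently,
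$$d_{2s}\le(1+\nu/2)^{-1}d_s+\ell_j,\qquad\max_{n\in I_j}d_n\le d_s+\ell_j.$$
Since $d_1\le CR$, the sequence $(\max_{I_j}d_n)_j$ has $\ell^p$ norm at most $CR$. Finally,
$$\rho_j\le\max_{I_j\cup I_{j+1}}d_n+o_j+K(s/2,4s)^{1/2}.\qquad\square$$

Lemma 5 bounds the diameter of each block. The next lemma controls oscillation inside a block.

**Lemma 6.** *Let $\gamma=\min\{\nu,1\}$ and $0\le i\le j$. If $n\in I_j$ and $h$ is an integer with $2^{i-1}<h\le2^i$, then*
$$\|x_{n+h}-x_n\|\le C\,2^{-\gamma(j-i)}\sum_{l=i}^j\rho_l.$$

**Proof.** Write $\Delta_n=x_{n+h}-x_n$. Fix $l\ge i$ and put
$$s=2^l,\qquad u=y_{s/2},\qquad v=y_{4s},\qquad M=\max_{n\in I_l}\|\Delta_n\|,\qquad\delta=\frac hs\rho_l.$$
By (10), $\|u-v\|\le C\rho_l$. Thus all $x_k$ with $s\le k\le3s$ lie within $C\rho_l$ of both $u$ and $v$.

*Step 1: motion in the direction $Gu$.* For $n\in I_l$, let $P_n=\sum_{k=n+1}^{n+h}\langle Gu,x_k-u\rangle$. We claim that
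$$|P_n|\le C(s\rho_lM+h\rho_l^2).\tag{11}$$
Let $t\in\{s/2,4s\}$ and $\phi_k=\|x_k-y_t\|^2$. By (9) and the monotonicity of $G$,
$$2\Big(\frac1k-\frac1t\Big)\langle Gy_t,x_k-y_t\rangle\le\phi_{k-1}-\phi_k\qquad(s<k\le3s).\tag{12}$$
In this range, the numbers $\beta_k=(2|1/k-1/t|)^{-1}$ are at most $6s$, and consecutive ones differ by at most $8$. Summation by parts gives
$$\sum_{k=n+1}^{n+h}\beta_k(\phi_{k-1}-\phi_k)=\beta_{n+1}(\phi_n-\phi_{n+h})+\sum_{k=n+1}^{n+h-1}(\beta_{k+1}-\beta_k)(\phi_k-\phi_{n+h}).$$
This is at most $C(s\rho_lM+h\rho_l^2)$, since $|\phi_n-\phi_{n+h}|\le C\rho_lM$ and $\phi_k\le C\rho_l^2$.

For $t=s/2$, the coefficient in (12) is negative, and we obtain the required bound for $-P_n$. For $t=4s$, it is positive, and we obtain the same upper bound for $\sum_{k=n+1}^{n+h}\langle Gv,x_k-v\rangle$. The bound for $P_n$ now follows from
$$\langle Gu,x_k-u\rangle-\langle Gv,x_k-v\rangle=K(s/2,4s)+\langle Gu-Gv,x_k-v\rangle\le C\rho_l^2.$$

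*Step 2: comparison with the shifted orbit.* For $s<n\le2s$, apply (9) to $x_{n+h}$ and $x_n$:
$$\Big(1+\frac{2\nu}{n+h}\Big)\|\Delta_n\|^2\le\|\Delta_{n-1}\|^2+\frac{2h}{n(n+h)}\langle Gx_n,\Delta_n\rangle.\tag{13}$$
Since $P_n-P_{n-1}=\langle Gu,\Delta_n\rangle$, we have
$$\langle Gx_n,\Delta_n\rangle\le P_n-P_{n-1}+C\rho_lM.$$
Set
$$W_n=\prod_{k=s+1}^n\Big(1+\frac{2\nu}{k+h}\Big),\qquad\omega_n=\frac{2hW_{n-1}}{n(n+h)}.$$
On this block, $1\le W_n\le C$, $\omega_n\le Ch/s^2$ and $|\omega_{n+1}-\omega_n|\le Ch/s^3$.

Multiply (13) by $W_{n-1}$ and sum. Summation by parts and (11) give, for $n\in I_l$,
$$\begin{aligned}W_n\|\Delta_n\|^2&\le\|\Delta_s\|^2+C\frac h{s^2}\max_{k\in I_l}|P_k|+C\delta M\\&\le\|\Delta_s\|^2+C(\delta M+\delta^2).\end{aligned}$$
Taking the maximum over $n$ and solving the quadratic inequality yields $M\le\|\Delta_s\|+C\delta$. Substituting this back,
$$W_n^{1/2}\|\Delta_n\|\le\|\Delta_s\|+C\,2^{i-l}\rho_l\qquad(n\in I_l).\tag{14}$$

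*Step 3: iteration over blocks.* We have $\|\Delta_{2^i}\|\le2\rho_i$. Since $h\le2^l$ and $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
$$\prod_{k=2^l+1}^{2^j}\Big(1+\frac{2\nu}{k+h}\Big)^{-1/2}\le C\,2^{-\nu(j-l)}\qquad(i\le l\le j).$$
Applying (14) for $l=i,\dots,j$ therefore gives, for $n\in I_j$,
$$\|\Delta_n\|\le C\sum_{l=i}^j2^{-\nu(j-l)}\,2^{-(l-i)}\rho_l,$$
which implies the assertion. $\square$

We can now prove the main estimate.

**Theorem 1.** *Under the standing assumptions of this section and (C1)–(C3), the sequence (6) satisfies*
$$V_p(a)\le C(R+E),\qquad N_\varepsilon(a)\le C\Big(\frac{R+E}{\varepsilon}\Big)^p\quad(\varepsilon>0),$$
*and converges strongly to the solution of (3). The constant $C$ depends only on $p,c,b,\eta,\xi\sigma$ and $\|D\|$.*

**Proof.** We first treat $(x_n)$. A partition of $I_j$ has at most $2^{j-i+1}$ intervals with length in $(2^{i-1},2^i]$. By Lemma 6,
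$$V_p(x;I_j)^p\le C\sum_{i=0}^j2^{(1-\gamma p)(j-i)}(j-i+1)^{p-1}\sum_{l=i}^j\rho_l^p.$$
Condition (C2) gives $\gamma p>1$. Hence, by Lemma 5,
$$\sum_jV_p(x;I_j)^p\le C\sum_{d\ge0}2^{(1-\gamma p)d}(d+1)^p\sum_l\rho_l^p\le CR^p.$$
Since $\|x_{2^j}-y_{2^{j-1}}\|\le\rho_j$, Lemmas 4 and 5 also give $V_p((x_{2^j})_j)\le CR$. Lemma 1(i) now yields $V_p(x)\le CR$. In particular, $\|Gx_n\|\le CR$.

To pass to $(a_n)$, substitute $Fx_n=x_{n+1}+Gx_{n+1}/(n+1)$ into $\Phi_n$:
$$\begin{aligned}\Phi_n(x_n)-x_{n+1}={}&\Big(\frac1{n+1}-\frac1{n+b}\Big)Gx_{n+1}-\frac{\lambda_n}{n+1}DGx_{n+1}\\&-\lambda_n\xi\big(g(x_{n+1})-g(x_n)\big).\end{aligned}$$
It follows that
$$\|a_{n+1}-x_{n+1}\|\le\Big(1-\frac{\nu}{n+b}\Big)\|a_n-x_n\|+\frac{\zeta_n}n,$$
where
$$\zeta_n=n\|e_n\|+C\Big(\frac Rn+\|x_{n+1}-x_n\|\Big),\qquad\|\zeta\|_{\ell^p}\le C(R+E).$$
Since $a_1=x_1$, iteration gives $\|a_{n+1}-x_{n+1}\|\le Cn^{-\nu}\sum_{k\le n}k^{\nu-1}\zeta_k$. By Lemma 1(ii), $\|a-x\|_{\ell^p}\le C(R+E)$. The conclusions follow from the bound for $V_p(x)$, from (4), and from $x_n\to a^*$. $\square$

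**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $F$ be a nonexpansive self-map of a closed convex set $Q\subset H$, with a fixed point. Let $a_1=u\in Q$ and $a_{n+1}=\frac1{n+1}u+\frac n{n+1}Fa_n$. Then, for all $n_0<n_1<\cdots$,*
$$\sum_k\|a_{n_{k+1}}-a_{n_k}\|^2\le C\,d(u,\operatorname{Fix}(F))^2.$$

**Proof.** Apply Theorem 1 to $FP_Q$, where $P_Q$ is the metric projection. Take $D=I$, $g\equiv u$, $\xi=c=b=1$, $p=2$, and let $q$ be the fixed point nearest to $u$. $\square$

**Corollary 2.** *Let $S_1,\dots,S_r:H_1\to H_1$ be $k$-strict pseudocontractions, let $\Gamma\neq\emptyset$, and assume (C1) and (C2). Algorithm 1 converges strongly to the solution of (3) with $\Gamma$ in place of $\operatorname{Fix}(F)$. With $R$ computed from any $q\in\Gamma$,*
$$V_p(a)\le C(R+\epsilon),$$
*where $C$ does not depend on $B$, $m_1$, $m_2$, $r$, $k$ or the $S_i$. The stepsize is halved only finitely often, and iteration $n$ uses $O(\log(n+1))$ evaluations of $A$, with an implied constant depending on the problem.*

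**Proof.** By the Cauchy–Schwarz inequality, $A$ is $1/\Lambda$-cocoercive for $\Lambda=1+\|B\|^2+2r/(1-k)$. For $q\in\Gamma$,
$$\langle Aa,a-q\rangle\ge\|a-J_1a\|^2+\|(I-J_2)Ba\|^2+\frac{1-k}2\sum_i\|a-S_ia\|^2.$$
Thus $F=(I+A)^{-1}$ is nonexpansive and $\operatorname{Fix}(F)=\Gamma$.

If $\tau\le2/(2+\Lambda)$, the map
$$z\mapsto z-\tau r_n(z)=(1-\tau)\Big(z-\frac\tau{1-\tau}Az\Big)+\tau v_n$$
is a $(1-\tau)$-contraction, so the test in Step 2 succeeds. Hence $\tau\ge1/(2+\Lambda)$ throughout, and Step 2 terminates. At termination,
$$\|z-Fa_n\|\le\|r_n(z)\|+\|v_n-a_n\|\le2\epsilon/n^2.$$
Theorem 1 therefore applies with $E\le C\epsilon$. The initial residuals $r_n(v_n)=Av_n$ are bounded, and accepted steps reduce them geometrically. This gives the evaluation count. $\square$

For more slowly decreasing viscosity parameters, the second restriction in (C2) disappears.

**Proposition 1.** *Let $e_n=0$ and replace (C1) by $\lambda_n=c(n+b)^{-\vartheta}<1/\|D\|$, with $0<\vartheta<1$. Then $V_{p_\kappa}(a)\le CR$, where $C$ may also depend on $\vartheta$.*

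**Proof.** Since $\|\Phi_n(q)-q\|\le\lambda_nR$, induction gives $\|a_n-q\|\le CR$. Put $\bar y_n=y_{c/\lambda_n}$ and $z_n=a_n-\bar y_n$. Then $\Phi_n(\bar y_n)=\bar y_n-c^{-1}\lambda_n^2DG\bar y_n$, and (10) gives $\|\bar y_{n+1}-\bar y_n\|\le CR/n$. Therefore
$$\begin{aligned}\|z_{n+1}\|&\le(1-\mu\lambda_n)\|z_n\|+CR(\lambda_n^2+1/n),\\ \|a_{n+2}-a_{n+1}\|&\le(1-\mu\lambda_n)\|a_{n+1}-a_n\|+CR\lambda_n/n.\end{aligned}$$
As $n\lambda_n\to\infty$, induction yields $\|a_{n+1}-a_n\|\le CR/n$ and $\|z_n\|\le CRn^{-\beta}$, where $\beta=\min\{\vartheta,1-\vartheta\}$.

On $I_j$, the sequence $z$ thus has length at most $CR$ and diameter at most $CR2^{-\beta j}$. For $p=p_\kappa$, this gives $V_p(z;I_j)^p\le CR^p2^{-\beta(p-1)j}$. Lemma 1(i) bounds $V_p(z)$, and Lemma 4 bounds $V_p(\bar y)$. $\square$

### 3.2. Optimality

A *deterministic resolvent method* for a convex function $\varphi$ makes queries $(v,\tau)$, with $\tau>0$, and receives $(I+\tau\partial\varphi)^{-1}v$. It produces each output $a_n$ after finitely many queries. Queries and outputs may depend arbitrarily on earlier answers. Minimizing $\varphi$ is problem (1) with $m_1=\partial\varphi$, $m_2=0$ and $S_i=I$.

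The next proof combines a resisting oracle, in the sense of Nemirovski and Yudin [18], with a helix of the kind studied by von Neumann and Schoenberg [19].

**Theorem 2.** *Let $0\le\kappa<1$. There are a separable Hilbert space $H$ and a linear map $g_0$ of norm $\kappa$ with the following property. Let $\mathcal C$ be the class of convex $1$-Lipschitz functions on $H$ having a minimizer of norm at most $2$. Suppose that, for every $\varphi\in\mathcal C$, a deterministic resolvent method converges strongly to the solution of*
$$a^*\in\operatorname{argmin}\varphi,\qquad\langle a^*-g_0a^*,q-a^*\rangle\ge0\quad\forall q\in\operatorname{argmin}\varphi.\tag{15}$$
*Then, for every positive sequence with $\sum_{k\ge1}\delta_k^{p_\kappa}\le1$, there are $\varphi\in\mathcal C$ and $n_0<n_1<\cdots$ such that*
$$\|a_{n_k}-a_{n_{k-1}}\|\ge\delta_k/2\qquad\text{for all }k\ge1.$$

**Proof.** *Step 1: the helix.* Put $\alpha=1/p_\kappa$. We construct a space $H_0$, a linear map $g_0$ of norm $\kappa$, and a curve with $y(0)=0$ such that, for $0\le s\le t$,
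$$\|y(t)-y(s)\|=(t-s)^\alpha,\qquad\langle y(s)-g_0y(s),y(t)-y(s)\rangle=0.\tag{16}$$

For $\kappa=0$, take $H_0=L^2(0,\infty)$, $y(t)=\mathbf 1_{[0,t]}$ and $g_0=0$.

For $\kappa>0$, let $H_0$ be the complex space $L^2((0,\infty),\omega^{-1-2\alpha}d\omega)$, regarded as a real Hilbert space. Put
$$y(t)(\omega)=(2\kappa c_\alpha)^{-1/2}(1-e^{i\omega t}),\qquad g_0=\kappa e^{-i\pi\alpha}I.$$
Formula (5) gives the first identity in (16), and also
$$\int_0^\infty(y(t)-y(s))\,\overline{y(s)}\,\frac{d\omega}{\omega^{1+2\alpha}}=\frac{e^{-i\pi\alpha}}{2\kappa}\big(t^{2\alpha}-s^{2\alpha}-(t-s)^{2\alpha}\big).$$
The second identity follows because $1-\kappa e^{-i\pi\alpha}=i\sin(\pi\alpha)e^{-i\pi\alpha}$.

Let $H=H_0\oplus\mathbb R$, and extend $g_0$ by zero. Set
$$t_k=\sum_{i=1}^k\delta_i^{p_\kappa},\qquad C_k=\overline{\operatorname{conv}}\{y(t):t_k\le t\le1\}\qquad(k\ge0).$$
If $\operatorname{argmin}\varphi=C_k\times L$ for a nonempty closed interval $L$, then (16) shows that the solution of (15) has first component $y(t_k)$.

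*Step 2: answering queries.* We maintain a nonnegative convex $1$-Lipschitz function $\varphi$ that is consistent with all answers given so far and positive at each of them. Its zero set will be $C_k\times L$, with $L\subset[0,1]$ a nondegenerate closed interval. Initially, $\varphi=d(\cdot,C_0\times[0,1])$.

Let $Q$ be a smaller set of the same form. To *refine to $Q$* means to replace $\varphi$ by
$$\varphi'=\max\{\varphi,\ w\,d(\cdot,Q)\},$$
with $w\in(0,1]$ so small that $\varphi'=\varphi$ at all previous answers. The zero set of $\varphi'$ is $Q$. An answer minimizes $\tau\varphi+\frac12\|\cdot-v\|^2$. It remains correct, because $\varphi'\ge\varphi$ with equality at that answer.

For the same reason, the supremum of any chain of refinements is consistent with all answers given along the chain. This supremum belongs to $\mathcal C$, since every $C_k$ contains $y(1)$ and the nested intervals have a common point.

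Given a new query $(v,\tau)$, compute the resolvent value $z$ for the current $\varphi$. If $\varphi(z)>0$, answer $z$. Otherwise choose a nondegenerate closed interval $L'\subset L$ such that $z\notin Q=C_k\times L'$, and refine to $Q$. By strong convexity, the new resolvent value $z'$ satisfies
$$\tfrac12\|z'-z\|^2\le\tau w\,d(z,Q).$$
Choosing $w$ small enough ensures that $z'\notin Q$. Then $\varphi'(z')>0$, and we answer $z'$.

*Step 3: forcing the fluctuations.* If we continued Step 2 forever with $k$ fixed, we would obtain a run on a function in $\mathcal C$ with minimizer set $C_k\times L_\infty$. The first components of the outputs would converge to $y(t_k)$.

Hence, after finitely many queries, the method produces an output $a_{n_k}$, later than all previously selected ones, whose first component is within $\frac14\min\{\delta_k,\delta_{k+1}\}$ of $y(t_k)$. Here $\delta_0=\delta_1$. At that moment, refine to $C_{k+1}\times L$, where $L$ is the current interval, and continue with $k+1$.

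Let $\varphi$ be the supremum of the whole chain. The run on $\varphi$ contains all the selected outputs. Since $\|y(t_k)-y(t_{k-1})\|=\delta_k$, the conclusion follows. $\square$

**Corollary 3.** *Fix $\eta,\xi,\sigma,c,b$ as above, with $c\eta<1+b$. The sequence (2) has finite $p$-variation for all $H,F,D,g,a_1$ satisfying the standing assumptions and (C1) if and only if (C2) holds.*

**Proof.** Sufficiency is Theorem 1.

For the necessity of $p\ge p_\kappa$, take $D=\eta I$, $g=(\eta/\xi)g_0$ and $F=(I+\partial\varphi)^{-1}$. By Theorem 1 with a large exponent, (2) is a method to which Theorem 2 applies. Choose $\delta_k^{p_\kappa}$ proportional to $1/(k\log^2(k+1))$. The resulting orbit has infinite $p$-variation for every $p<p_\kappa$.

The necessity of $c\mu p>1$ is shown in Example 1 below. $\square$

**Remark 2.**

(i) Taking the first $\lfloor\frac12(2\varepsilon)^{-p_\kappa}\rfloor$ numbers $\delta_k$ equal to $2\varepsilon$ forces that many $\varepsilon$-fluctuations in Theorem 2. When $c\mu p_\kappa>1$, the worst-case number of fluctuations of (2), for bounded $R$, is therefore of exact order $\varepsilon^{-p_\kappa}$.

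(ii) Theorem 1 gives a rate of metastability. Let $\psi:\mathbb N\to\mathbb N$ satisfy $\psi(n)>n$, and let $N=\lfloor C((R+E)/\varepsilon)^p\rfloor$. For at least one of $n=1,\psi(1),\dots,\psi^{(N)}(1)$, all iterates with indices in $[n,\psi(n)]$ lie within $\varepsilon$ of one another.

## 4. Illustrations

The first two examples show the role of the hypotheses. The third gives another use of Lemma 3.

**Example 1.** Let $H=\mathbb R$, $F=-I$, $D=\eta I$, $g(a)=-\sigma a$ and $a_1=1$. Then (2) becomes
$$a_{n+1}=-(1-\mu\lambda_n)a_n.$$
Under (C1), the signs alternate and $|a_n|$ is comparable to $n^{-c\mu}$. Hence $V_p(a)=\infty$ whenever $c\mu p\le1$.

**Example 2.** No uniform fluctuation bound holds for the multivalued mappings allowed in [7]. On $\mathbb R$, let $S_\delta a$ be the segment joining $0$ to $(1-\delta)a$, where $0<\delta<1$. This mapping is a Hausdorff contraction with $S_\delta0=\{0\}$ and $d(a,S_\delta a)=\delta|a|$. It is therefore demicontractive, and $I-S_\delta$ is demiclosed at zero.

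Take $m_1=m_2=0$, so that the split step is the identity. With no inertia, equal weights, $D=I$, $\xi=1$, $g\equiv1$ and $\lambda_n=1/(n+1)$, the iteration of [7] is
$$a_1=1,\qquad a_{n+1}=\lambda_n+(1-\lambda_n)\frac{a_n+\chi_n}2,\qquad\chi_n\in S_\delta a_n.$$
In the limiting case $\delta=0$, repeatedly choosing $\chi_n=0$ drives the iterates to $0$, and repeatedly choosing $\chi_n=a_n$ drives them to $1$. Given $N$, some finite pattern of these two choices produces $N$ passages between $\{a<1/4\}$ and $\{a>3/4\}$.

By continuity, the same pattern of endpoints of $S_\delta a_n$ does so for small $\delta>0$. Thus $N_{1/2}(a)$ is unbounded over this family, although $R=2$ throughout.

**Example 3.** Let $T:H\to H$ be $\beta$-strongly monotone and $L$-Lipschitz, with zero $u$. Let $u_0,u_1,\dots$ be the Galerkin solutions of $Tu=0$ in increasing closed subspaces.

The map $f=I-(\beta/L^2)T$ is $\kappa$-Lipschitz for $\kappa=\sqrt{1-\beta^2/L^2}$. For $y_i=u_{N-i}$ and $f_i=f(y_i)$, Galerkin orthogonality gives $K_{ij}=0$ when $i<j$. Together with Céa's lemma, it also gives
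$$\Theta=\frac{\beta}{L^2}\max_{j\le N}\langle Tu_0-Tu_j,u_0-u_j\rangle\le C\|u-u_0\|^2.$$
By Lemma 3 and Hölder's inequality,
$$\sum_{k=1}^N\|u_k-u_{k-1}\|^2\le C\,N^{1-2/p_\kappa}\|u-u_0\|^2,$$
where $C$ depends only on $\beta/L$. Feischl [16] proved a sublinear bound of this form for linear inf-sup stable problems. Here $T$ need be neither linear nor a gradient.

## 5. Conclusions

For nonexpansive mappings in Hilbert space, self-adjoint $D$ and the parameters (C1), the viscosity method has uniformly bounded $p$-variation exactly under (C2). The threshold $1/(c\mu)$ comes from the choice of parameters, and it disappears when $c$ is large or $\lambda_n$ decays like a smaller power. The threshold $\pi/\arccos(\xi\sigma/\eta)$ comes from problem (3) itself and binds every deterministic resolvent method that always solves it in norm. We have not optimized the constants. We also leave open whether the particular self-adaptive stepsize of [7] admits a uniform bound when the constraints are single-valued and nonexpansive.
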